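# How Long Must Policy Learning Pause? Tight Dynamic Regret for Forecasting Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the forecasting framework of Lee, Jin, Lavaei and Sojoudi (2024), an agent extrapolates its last $l$ $Q$ functions, updates its policy for $G$ steps, and holds it for $N$ steps. Their theoretical case for pausing compares upper bounds. We determine the true worst-case dynamic regret of this scheme for an exact on-policy critic and the least-squares forecaster. Let $T$ be the horizon and $B$ the variation budget. For a large enough discount factor and state space, the optimally tuned regret is either $\Theta(B)$ or $\Theta(\sqrt{BT})$, and we identify the hold duration at which it changes. A pause can therefore gain a factor of order $\sqrt{T/B}$ and no more, and no choice of learning rate and temperature can replace it. The lower bound comes from fixed MDPs in which the forecaster mistakes the agent's own updates for a trend.

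## 1. Introduction

An agent that learns while deployed always acts on old information. Lee et al. (2024) address this with a cycle of $K=G+N$ steps: forecast the $Q$ function, take $G$ natural policy gradient (NPG) steps toward the forecast, and hold the policy for $N$ steps. They argue for $N>0$ by minimizing an upper bound on dynamic regret (their Theorems 5.3 and 5.8). This leaves open whether a pause lowers the regret itself, by how much, and whether a smaller learning rate would serve equally well.

We answer these questions when the critic evaluates the current policy, as it does in their forecasting soft actor-critic. The forecaster then sees two kinds of change. One comes from the environment, and the other from the agent.

Consider a fixed MDP with $\gamma=3/4$ and one decision state. The action *stay* has reward $-1$ and returns to that state, while *exit* ends the episode with reward $0$. The $Q$ value of staying is $-4$ under the policy that stays and $-1$ under the policy that exits. Suppose the agent is greedy for the linear forecast $2Q_t-Q_{t-1}$. After staying and then exiting, it forecasts $+2$ and stays. It next forecasts $-7$ and exits, and it alternates forever. Holding each policy for two steps removes the false trend.

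Halving the step size also repairs this example. Our main result is that, in general, tuning cannot replace the pause. Write $\alpha=\eta\tau/(1-\gamma)$, where $\eta$ is the learning rate and $\tau$ the temperature. Let $\mathcal E$ be the set in the following table.

| Schedule | Set $\mathcal E$ of values of $\alpha$ allowing regret $O(B)$ | Optimally tuned regret |
|---|---|---|
| $N\ge l-1$ | $(0,1]$ | $\Theta(B)$ |
| $G=1$, $\ l/2\le K<l$ | one value $\alpha^\dagger$ | $\Theta(B)$ |
| $G\ge2$, $\ N\le l-2$, $\ K\ge l$ | $\{1\}$ | $\Theta(B)$ |
| all others | empty | $\Theta(\sqrt{BT})$ |

Section 4 gives $\alpha^\dagger$ and excludes one arithmetic coincidence. The third row is also a pause, because at $\alpha=1$ the first update already reaches the forecast.

For instance, let $l=3$ and $K=2$. Updating once and pausing once gives regret $\Theta(B)$. Updating twice, with the same forecaster and forecast times, gives $\Theta(\sqrt{BT})$ under the best tuning.

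Sections 3 and 4 define the model and the algorithm. Section 5.1 states the regret bounds, and Section 5.2 describes the hard MDPs. All proofs are in the appendix.

### Notations

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_2$ for the Euclidean norm, $\mathcal H$ for entropy, $e_j$ for a coordinate vector, and $\mathbf 1$ for the all-ones vector. Constants $c,C>0$ may depend on $G,N,l,\gamma$ and the numbers of states and actions. They do not depend on $T,B,\eta,\tau$.

## 2. Related works

### Non-stationary RL

Chandak et al. (2020) used least-squares forecasts for policy optimization, and Lee et al. (2023) studied the timing of learning. Musavi and Ornik (2026) bound the loss caused by skipping updates. In Lee et al. (2024), the bound on the forecasting error has a constant additive term, so the resulting regret bound is at least linear in $T$. We know of no earlier lower bound showing that a pause is needed under every tuning.

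### Policy updates with memory

Cen et al. (2022) proved linear convergence of entropy-regularized NPG, and our Lemma 5.1 adapts their coupled recursions. Chelu and Precup (2024) proposed an update that extrapolates two successive $Q$ functions, without analyzing its convergence. Davey et al. (2025) proved convergence for a sufficiently long truncated average. Our small-$\eta$ bound absorbs prediction errors into a KL term, as in optimistic mirror descent (Rakhlin and Sridharan, 2013).

### Cycles and waiting

Policy iteration can cycle when evaluation is approximate or incomplete (Bertsekas and Tsitsiklis, 1996; Chen, 2026). Here evaluation is exact and tabular. Prescribing a cycle and then fitting a problem to it is a known technique in convex optimization (Goujaud et al., 2023). Stabilization by waiting appears in act-and-wait control (Insperger, 2006) and in periodic target updates (D. Lee, 2026).

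## 3. Problem Statement

**Time-varying MDP.** At time $t\ge0$ the environment is a discounted MDP $(\mathcal S,\mathcal A,P_t,R_t,\gamma)$ with $\|R_t\|\le1$. It has at most $d$ states and at most $A$ actions, where $A\ge2$. Values at time $t$ are computed in this frozen MDP, over an infinite horizon.

**Variation budget.** For a given $1\le B\le T$, we require $\sum_t b_t\le B$, where
$$b_t=\|R_{t+1}-R_t\|+\max_{s,a}\|P_{t+1}(\cdot|s,a)-P_t(\cdot|s,a)\|_1 .$$

**Dynamic regret.** With unregularized values and an initial state $s_0$,
$$\mathfrak R(T)=\sum_{t<T}\big(V_t^*(s_0)-V_t^{\pi_t}(s_0)\big).$$
We write $\mathfrak R_{\eta,\tau}(T,B)$ for its supremum over all these environments.

**Critic.** After playing $\pi_t$, the agent receives its exact entropy-regularized $Q$ function $q_t$. This is the fixed point of $\mathcal T_t^{\pi_t}$, where
$$\mathcal T_t^\pi q=R_t+\gamma P_t\big(\langle\pi,q\rangle+\tau\mathcal H(\pi)\big).$$
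We set $q_t=0$ for $t<0$. Let $\mathcal T_t=\max_\pi\mathcal T^\pi_t$, with fixed point $Q_t^*$. For $\tau\le1$, contraction shows that all these fixed points are bounded by $C$. Each moves by at most $Cb_t$ when $t$ increases by one and the policy is fixed.

## 4. Method

Fix $G\ge1$, $N\ge0$ and $l\ge2$. At time $t_m=mK$, the agent fits a line to the last $l$ critics and evaluates it at $t_{m+1}$:
$$\tilde Q_m=\sum_{k=0}^{l-1}w_kq_{t_m-k},\qquad w_k=\frac1l+\frac{3(l-1-2k)(l-1+2K)}{l(l^2-1)}. \tag{1}$$
The weights sum to one. Put $\Lambda=\sum_k|w_k|$.

Let $\tau>0$, $\alpha=\eta\tau/(1-\gamma)\in(0,1]$ and $\beta=1-\alpha$. With $\pi_t\propto\exp(z_t/\tau)$ and $z_0=0$, Algorithm 1 of Lee et al. (2024) reads
$$z_{t+1}=\begin{cases}\beta z_t+\alpha\tilde Q_m,&t_m\le t<t_m+G,\\ z_t,&t_m+G\le t<t_{m+1}.\end{cases} \tag{2}$$

**Slots.** We group the times that share a policy. For $1\le g<G$, slot $mG+g$ is the single time $t_m+g$. Slot $(m+1)G$ consists of the times $t_m+G,\dots,t_{m+1}$. Let $v_i$ be the total weight that $\tilde Q_m$ gives to slot $mG-i$. In the table, $\alpha^\dagger=1/v_0$.

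Throughout, we exclude the case $G=2$ with $l^2-1=3K(K-1)$, which first occurs at $l=13$, $K=8$. There the intermediate policy happens to receive weight $w_{N+1}=0$.

**Lemma 4.1 (Slot weights).** *Let $N\le l-2$. Then $v_0>0$. If $G=1$, the last nonzero slot weight is $v_{\lceil l/K\rceil-1}$, and it is negative. If $G\ge2$, then $v_i\ne0$ for some $i$ not divisible by $G$.*

## 5. Theoretical Analysis

### 5.1. Regret analysis

Write $Z_m=z_{t_m}$. The first lemma bounds regret by the distance from exact NPG.

**Lemma 5.1 (Tracking).** *Let $\tau\le1$. Suppose that $Z_{m+1}=(1-a)Z_m+a(q_{t_m}+\xi_m)$ for some $a\in(0,1]$. Then, uniformly in $a$,*
$$\mathfrak R(T)\le C\Big(\frac Ba+\sum_{t_m<T}\|\xi_m\|+\tau T\Big).$$

**Theorem 5.2 (Regret of stable tunings).** *Let $\Phi=\min\{T,\ B/\alpha+\tau T\}$. Every tuning satisfies $\mathfrak R_{\eta,\tau}(T,B)\ge c\Phi$. There is a constant $\eta_->0$ such that $\mathfrak R_{\eta,\tau}(T,B)\le C\Phi$ whenever $\alpha\in\mathcal E$ or $\eta\le\eta_-$.*

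The next theorem is the main lower bound. It shows that, away from $\mathcal E$, a ceiling on the learning rate is necessary.

**Theorem 5.3 (Linear regret after a short pause).** *Let $N\le l-2$, and let $I\subset[0,1]$ be compact and disjoint from $\mathcal E$. There are $\gamma_0<1$ and $d_0$, depending only on $G,N,l,I$, with the following property. For all $\gamma\in[\gamma_0,1)$ and $d\ge d_0$, there are $\eta_+,c>0$, which may also depend on $I$, such that*
$$\mathfrak R_{\eta,\tau}(T,1)\ge cT\qquad\text{whenever }\alpha\in I\setminus\{0\}\text{ and }\eta\ge\eta_+ .$$
*The hard environments have two actions and fixed transitions. Their rewards stop changing after a bounded number of steps.*

The set $I$ may contain $0$. Thus one discount factor and one bound on the state space work for arbitrarily small steps, including steps tuned to $T$ and $B$.

**Corollary 5.4 (The value of pausing).** *If $\mathcal E\neq\emptyset$, then*
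$$\inf_{\eta,\tau}\mathfrak R_{\eta,\tau}(T,B)=\Theta(B).$$
*If $\mathcal E=\emptyset$, there are $\gamma_0<1$ and $d_0$, depending only on $G,N,l$, such that for all $\gamma\in[\gamma_0,1)$ and $d\ge d_0$,*
$$\inf_{\eta,\tau}\mathfrak R_{\eta,\tau}(T,B)=\Theta(\sqrt{BT}).$$

### 5.2. Theoretical insight

Consider one state of a fixed two-action MDP. In slot $j$, let $u_j$ be the difference between its two $Q$ values, and let $\alpha\zeta_j$ be the difference between its two entries of $z$. Then (2) becomes
$$\zeta_{j+1}=\beta\zeta_j+\varphi_{\lfloor j/G\rfloor},\qquad \varphi_m=\sum_iv_iu_{mG-i}. \tag{3}$$
This recursion also makes sense at $\beta=1$, the limit of vanishing steps.

Let $p\ge2$ be a multiple of $G$. A *pattern* is a $p$-periodic solution $(u,\zeta)$ of (3) in which $\zeta$ has no zero. It *separates* $\nu\in\mathbb R^p$ if
$$\Sigma_+:=\sum_{j:\zeta_j>0}\nu_ju_j>0\qquad\text{and}\qquad\Sigma_-:=\sum_{j:\zeta_j<0}\nu_ju_j<0 .$$
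An *obstruction* is a nonzero $\nu\perp\mathbf 1$ that no pattern separates. We call $\beta$ *rich* if some period $p$ has no obstruction.

A separating pattern describes a state whose value oscillates more, in direction $\nu$, than either of its $Q$ values. If every direction can be amplified, finitely many such states can sustain one another despite discounting.

**Lemma 5.5 (Realization).** *Let $\beta$ be rich. There are patterns $(u^i,\zeta^i)$ and scales $\lambda_i>0$ for $i=1,\dots,d_0$, and numbers $\gamma_0<1$ and $\delta>0$, with the following property. Take any $\gamma\in[\gamma_0,1)$, any $0\le\tau\le\delta(1-\gamma)$, and any $\tilde u^i\in\mathbb R^p$ and $\varpi^i\in[0,1]^p$ with*
$$\|\tilde u^i-u^i\|\le\delta,\qquad \|\varpi^i-\mathbf 1_{\{\zeta^i>0\}}\|\le\delta .$$
*Then there is a two-action MDP on $d_0$ states, with uniformly bounded rewards, in which the policy $\pi_j(1|i)=\varpi^i_j$ has regularized $Q$ gap $\lambda_i\tilde u_j^i$ at state $i$, for all $i,j$. One of these policies is at least $\delta$-suboptimal at state $1$.*

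**Proposition 5.6 (Short pauses are rich).** *Let $N\le l-2$ and $\alpha\in[0,1]\setminus\mathcal E$, with $\alpha<1$ if $G\ge2$. Then $\beta=1-\alpha$ is rich.*

## 6. Conclusion

A hold that covers the forecast window lets the forecaster see a single policy, and this removes the ceiling on the learning rate. Optimally tuned, the scheme has regret $\Theta(B)$ or $\Theta(\sqrt{BT})$ according to the schedule.

The result has limits. It concerns constant hyperparameters and an exact on-policy critic. The analysis of Lee et al. (2024) assumes estimates of the optimal $Q$ function, and if those do not depend on the policy, the feedback studied here is absent. NPG without forecasting also has regret $O(B)$, by Lemma 5.1, so the pause removes a worst-case cost that forecasting introduces. Finally, $\gamma_0$ and $d_0$ are not explicit, and for small $\alpha$ we enter a periodic orbit exactly without claiming that it attracts nearby trajectories.

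## A. Proofs

### Proof of Lemma 4.1

Summing (1) gives, for $0\le j\le l$,
$$r_j:=\sum_{k\ge j}w_k=\Big(1-\frac jl\Big)\Big(1-\frac j{j_*}\Big),\qquad j_*=\frac{l^2-1}{3(l-1+2K)}<\frac l2 .$$
This is convex in $j$, with $r_0=1$ and $r_l=0$. Hence $v_0=1-r_{N+1}>0$.

If $G=1$, put $i=\lceil l/K\rceil-1\ge1$. Then $l/2\le iK<l$, so $v_i=r_{iK}<0$, and later weights vanish.

If $G\ge2$, then $v_1=w_{N+1}$. Suppose this is zero. Our exclusion gives $G\ge3$, and $w_{l-1}<0$ gives $N+2\le l-1$. Since $w_k$ is strictly decreasing, $v_2=w_{N+2}<0$. ∎

### Proof of Lemma 5.1

Extend the environment as a constant after time $T-1$. Within this proof, a subscript $m$ refers to time $t_m$, and $\hat b_m$ is the variation between $t_m$ and $t_{m+1}$. All $z_t$ are bounded by $C$. Put
$$F_m=\|(Z_m-\mathcal T_mZ_m)_+\|,\qquad E_m=\|Z_m-Q_m^*\|.$$

The operator $\mathcal T_m^{\pi_m}$ is affine, fixes $q_m$, and agrees with $\mathcal T_m$ at $Z_m$. Therefore
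$$\mathcal T_mZ_{m+1}\ge\mathcal T_m^{\pi_m}Z_{m+1}\ge(1-a)\mathcal T_mZ_m+aq_m-a\|\xi_m\|.$$
It follows that
$$F_{m+1}\le(1-a)F_m+2a\|\xi_m\|+C\hat b_m .$$

Iterating $\mathcal T_m^{\pi_m}$ from $Z_m$ gives $q_m\ge\mathcal T_mZ_m-\gamma F_m/(1-\gamma)$. Thus $0\le Q_m^*-q_m\le\gamma E_m+CF_m$, and
$$E_{m+1}\le\big(1-a(1-\gamma)\big)E_m+Ca\big(F_m+\|\xi_m\|\big)+C\hat b_m .$$
Summing both recursions yields $\sum_mE_m\le C(B/a+\sum_m\|\xi_m\|)$.

For $t_m\le t\le t_{m+1}$, the vector $z_t$ is a convex combination of $Z_m$ and $Z_{m+1}$. Hence $\|z_t-Q_t^*\|\le E_m+E_{m+1}+C\hat b_m$. At every state, $\pi_t$ maximizes $\langle\pi,Q_t^*\rangle+\tau\mathcal H(\pi)$ up to an error of $2\|z_t-Q_t^*\|$. Its unregularized loss is therefore at most
$$\frac{2\|z_t-Q_t^*\|+\tau\log A}{1-\gamma}.$$
Summing over $t$ finishes the proof. ∎

### Proof of Theorem 5.2

**Upper bound.** We may assume $\tau\le1$, since otherwise $\Phi=T$. Let $\bar\alpha=1-\beta^G\in[\alpha,G\alpha]$. Lemma 5.1 always applies with $a=\bar\alpha$ and $\xi_m=\tilde Q_m-q_{t_m}$.

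*First and third rows of the table.* For $m\ge1$, the window contains only the policy $\pi_{t_m}$. So $\|\xi_m\|$ is at most $C$ times the variation within the window, and $\sum_m\|\xi_m\|\le CB$.

*Second row.* Here $v_0=1/\alpha$ and $v_1=-\beta/\alpha$. Hence
$$\tilde Q_m=(q_{t_m}-\beta q_{t_{m-1}})/\alpha+\xi_m',\qquad\sum_m\|\xi_m'\|\le CB .$$
By (2), $Z_{m+1}-q_{t_m}=\beta(Z_m-q_{t_{m-1}})+\alpha\xi_m'$. Thus $\sum_m\|Z_{m+1}-q_{t_m}\|\le CB$, and we apply Lemma 5.1 with $a=1$.

*Small $\eta$.* Take $\eta_-$ small enough that $\alpha\le1/2$. Put $X=\sum_{t=0}^T\|q_t-q_{t-1}\|$, and let $\epsilon_t=\|\tilde Q_m-q_t\|$ for $t_m\le t<t_{m+1}$. Then $\epsilon_t\le C$. Since the weights sum to one, also $\sum_{t<T}\epsilon_t\le CX$.

On an update step, $\pi_{t+1}$ maximizes, at each state,
$$\langle\pi,\tilde Q_m\rangle+\tau\mathcal H(\pi)-(\beta\tau/\alpha)\,\mathrm{KL}(\pi\|\pi_t).$$
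Compare with $\pi=\pi_t$ and apply Pinsker's inequality. With $\Delta=\|\pi_{t+1}-\pi_t\|_1$ at that state,
$$\langle\pi_{t+1}-\pi_t,q_t\rangle+\tau\big(\mathcal H(\pi_{t+1})-\mathcal H(\pi_t)\big)\ge\frac{\tau\Delta^2}{4\alpha}-\Delta\epsilon_t\ge-\frac\alpha\tau\epsilon_t^2 .$$
So $\mathcal T_t^{\pi_{t+1}}q_t\ge q_t-C\eta\epsilon_t$. Iterating the operator and accounting for drift gives
$$q_{t+1}\ge q_t-C(\eta\epsilon_t+b_t),$$
which also holds on hold steps.

The total variation of a real sequence is at most its range plus twice its total decrease. Summing over at most $dA$ coordinates gives $X\le CB+C\eta X$. For small $\eta_-$ we obtain $X\le CB$, and hence $\sum_m\|\xi_m\|\le CB$.

**Lower bound.** Use one state and two actions, so that the $Q$ gap equals the reward gap. The algorithm is deterministic, so a reward sequence that reacts to it can be fixed in advance.

With the constant reward gap $\min\{\tau,1\}$, the gap of $z_t$ is at most $\Lambda\tau$. The worse action then has probability at least $1/(1+e^\Lambda)$, and the regret is at least $c\min\{\tau,1\}T$.

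It remains to force regret $c\min\{B/\alpha,T\}$. Put
$$L=\Big\lfloor\min\Big\{\frac1{2\bar\alpha},\frac T{2KB}\Big\}\Big\rfloor .$$
If $L<8l\Lambda$, the target is $O(B)$. For $\lfloor B\rfloor$ steps, give reward $1$ to the less likely action and $0$ to the other. Each such step costs at least $1/2$.

Otherwise, play $\lfloor(B+1)/2\rfloor$ rounds of $2L$ blocks, where a block has $K$ steps. At the start of a round, label the actions so that the gap of $z$ is nonnegative. Give rewards $(1,0)$ for $L$ blocks and then $(0,1)$ for $L$ blocks. This respects both the horizon and the budget.

In the first half of a round, all forecast gaps after the first $l$ equal $1$. Also $(1-\bar\alpha)^L\ge1/2$. At the midpoint, the gap of $z$ is therefore at least
$$\bar\alpha\big((L-l)/2-l\Lambda\big)\ge\bar\alpha L/4 .$$
After $j\le L$ further blocks it is at least $\bar\alpha(L/8-j\Lambda)$. So the worse action has probability at least $1/2$ throughout $\lfloor L/(8\Lambda)\rfloor$ blocks. The total regret is at least $cBL$. ∎

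### Proof of Theorem 5.3

We use Lemma 5.5 and Proposition 5.6, which are proved below, together with two observations.

*Scaling.* At fixed $\alpha$, multiplying the rewards and $\tau$ by the same factor leaves the policies unchanged. It therefore suffices to build environments with fixed transitions whose rewards and variation are bounded by a uniform constant.

*Steering.* The policy $\pi_t$ is determined before $R_t$. Any prescribed bounded $q_t$ is produced by the bounded reward
$$R_t=q_t-\gamma P\big(\langle\pi_t,q_t\rangle+\tau\mathcal H(\pi_t)\big).$$
So we may prescribe the vector $D_t$ of $Q$ gaps for a bounded number of initial steps.

We prove the theorem on a neighborhood of each $\alpha_*\in I$, chosen independently of $\gamma$. A finite subcover then gives $\gamma_0,d_0,\eta_+$ and $c$. Bounded values of $T$ are covered by Theorem 5.2.

**Case $\alpha_*=0$.** Apply Lemma 5.5 at $\beta=1$. Let $\bar\zeta^i$ be the mean of $\zeta^i$, and set $\tilde u^i=u^i+\alpha\bar\zeta^i\mathbf 1$. Let $\tilde\zeta^i$ be the unique periodic solution of (3) with this input and $\beta=1-\alpha$.

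Averaging (3) shows that $\tilde\zeta^i$ has mean $\bar\zeta^i$. The cyclic shift minus the identity is invertible on $\mathbf 1^\perp$, so $\tilde\zeta^i\to\zeta^i$ as $\alpha\to0$. Define
$$\varpi_j^i=\big(1+\exp(-\alpha\lambda_i\tilde\zeta_j^i/\tau)\big)^{-1}.$$
For small $\alpha$ and large $\eta$, the hypotheses of Lemma 5.5 hold. In the resulting MDP, the $Q$ gaps $\lambda_i\tilde u^i$ and the $z$ gaps $\alpha\lambda_i\tilde\zeta^i$ form an exact periodic orbit of (2). Let $\bar D_t$ be its $Q$ gaps in real time.

To enter the orbit, fix a multiple $T_0\ge K+l$ of $K$. For $0\le t<T_0$, prescribe
$$D_t(i)=\bar D_t(i)+\kappa_i\mathbf 1_{\{t<K\}}.$$
The gap of $z_{T_0}/\alpha$ at state $i$ is affine in $\kappa_i$. Its intercept is bounded, and its slope tends to $G\sum_kw_k=G$ as $\alpha\to0$. So a bounded $\kappa_i$ places it exactly on the orbit.

From time $T_0$ on, use the fixed MDP. Every forecast window from then on lies in $t\ge K$. The algorithm follows the orbit forever and loses at least $\delta$ per period.

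**Case $\alpha_*>0$.** If $\alpha_*=1$, build the orbit using the schedule $(1,K-1)$, which generates the same policies at $\alpha_*$. Since $1\notin\mathcal E$, we have $K<l$, and Proposition 5.6 applies to that schedule.

Use Lemma 5.5 at $\beta=1-\alpha_*$, with $\tilde u^i=u^i$, $\varpi^i=\mathbf 1_{\{\zeta^i>0\}}$ and temperature zero. We obtain an MDP and periodic deterministic policies $\bar\pi_t$, whose $Q$ gaps $\bar D_t$ do not depend on $\gamma$.

Unrolling (2) gives $z_t=\sum_{s<t}W_\alpha(t,s)q_s$ for a $K$-periodic kernel. Its rows have $\ell^1$ norm at most $\Lambda$. Near $\alpha_*$, they decay at a uniform geometric rate and depend continuously on $\alpha$ in $\ell^1$.

By construction, every coordinate of $\sum_{s=-\infty}^{t-1}W_{\alpha_*}(t,s)\bar D_s$ is nonzero and favors the action of $\bar\pi_t$. On a neighborhood of $\alpha_*$, these signs persist with magnitude at least some $3\mu>0$.

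Choose $T_0$ so that the terms with $s<0$ contribute at most $\mu$ when $t\ge T_0$. Prescribe $D_t=\bar D_t$ for $0\le t<T_0$, and use the fixed MDP afterwards.

Let $t\ge T_0$, and suppose that $\|D_s-\bar D_s\|\le\mu/\Lambda$ for $0\le s<t$. Then $z_t$ favors $\bar\pi_t$ by at least $\mu$, so $\pi_t$ gives the other action probability at most $e^{-\mu/\tau}$. Therefore
$$\|D_t-\bar D_t\|\le C(e^{-\mu/\tau}+\tau)\le\mu/\Lambda$$
for large $\eta$, because $\tau\le1/\eta$. By induction this holds at all times. For large $\eta$, the loss is at least $\delta/2$ per period. ∎

### Proof of Corollary 5.4

If $\mathcal E\ne\emptyset$, fix $\alpha\in\mathcal E$ and take $\tau=1/T$ in Theorem 5.2. The matching lower bound follows from $\Phi\ge B$.

If $\mathcal E=\emptyset$, the tuning $\eta=\eta_-$, $\tau=\sqrt{B/T}$ gives the upper bound. For the lower bound, apply Theorem 5.3 with $I=[0,1]$. Tunings with $\eta\ge\eta_+$ have regret at least $cT$. All others have $\alpha\le C\tau$, so $\Phi\ge c\sqrt{BT}$. ∎

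### Proof of Lemma 5.5

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. For a unit vector $\nu\perp\mathbf 1$, choose a separating pattern $(u,\zeta)$ and a number $\kappa$ with
$$\max\{0,\Sigma_++\Sigma_-\}<\kappa<\Sigma_+ .$$
For $\lambda>0$, define
$$y=(1-\lambda\kappa)\nu,\qquad x=y+\lambda u,\qquad V_j=y_j+\lambda u_j\mathbf 1_{\{\zeta_j>0\}}.$$
For small $\lambda$ we have $\|y\|_2<1$ and
$$\|x\|_2^2=1+2\lambda(\Sigma_++\Sigma_--\kappa)+O(\lambda^2)<1,\qquad\langle\nu,V\rangle=1+\lambda(\Sigma_+-\kappa)>1 .$$
By compactness, finitely many such triples $(x^i,y^i,V^i)$ satisfy $\min_\nu\max_i\langle\nu,V^i\rangle>1$, where $\nu$ ranges over the unit sphere of $\mathbf 1^\perp$.

Now replace $x^i$ and $V^i$ by
$$x^i=y^i+\lambda_i\tilde u^i,\qquad V_j^i=\varpi_j^ix_j^i+(1-\varpi_j^i)y_j^i+\tau\mathcal H(\varpi_j^i). \tag{4}$$
For small $\delta$ the strict inequalities persist, and $\|x^i\|_2,\|y^i\|_2\le\gamma_0$ for some $\gamma_0<1$. By the separation theorem, the convex hull of the $\Pi V^i$ contains the unit ball of $\mathbf 1^\perp$.

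For $\gamma\ge\gamma_0$, this hull contains $\Pi x^i/\gamma$ and $\Pi y^i/\gamma$. So there are probability vectors $P(\cdot|i,a)$ and bounded numbers $R(i,a)$ with
$$x^i=R(i,1)\mathbf 1+\gamma\sum_kP(k|i,1)V^k,\qquad y^i=R(i,2)\mathbf 1+\gamma\sum_kP(k|i,2)V^k. \tag{5}$$
The $j$th coordinates of (4) and (5) are the regularized Bellman equations of $\pi_j$. By uniqueness, its $Q$ values at state $i$ are $x_j^i$ and $y_j^i$.

Finally, $\|\Pi V^1\|_2>1$, so two coordinates of $V^1$ differ by at least $p^{-1/2}$. Removing the entropy lowers each value by between $0$ and $\delta$. Taking $\delta\le p^{-1/2}/2$ proves the last claim. ∎

### Proof of Proposition 5.6

The pair $(u,\zeta)=(\alpha\mathbf 1,\mathbf 1)$ solves (3). Adding a multiple of it shifts the level of $\zeta$. In particular, an arbitrarily small multiple removes any zeros of $\zeta$.

**Case 1: $G\ge2$ and $0<\beta\le1$.** Let $p=MG$ for a large prime $M$. Write
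$$\varphi=\sum_{r=0}^{G-1}v^{(r)}*u^{(r)},\qquad v^{(r)}_k=v_{kG+r},\qquad u^{(r)}_m=u_{mG-r}.$$
By Lemma 4.1, $v^{(0)}$ and at least one other $v^{(r)}$ are nonzero. We record three facts, in which $L$ is independent of $p$.

(i) *The values $\zeta_{mG}$ can be prescribed freely.* For large prime $M$, the Fourier transform of $v^{(0)}$ vanishes at no nontrivial $M$th root of unity. Also $\sum_iv_i=1$. Hence $u\mapsto\varphi$ is onto, which gives the claim. The other values are
$$\zeta_{mG+g}=(1-\theta_g)\zeta_{mG}+\theta_g\zeta_{(m+1)G},\qquad \theta_g=\frac{\sum_{k<g}\beta^k}{\sum_{k<G}\beta^k},$$
and $\theta_g$ is strictly increasing.

(ii) *For each slot $j$ there is an input $\psi^j$ with $\varphi=0$ and $\psi_j^j\ne0$, supported within distance $L$ of $j$.* If $j\equiv-r\pmod G$, choose $r'\ne r$ with $v^{(r')}\ne0$. Take $\psi^{(r)}=v^{(r')}$ and $\psi^{(r')}=-v^{(r)}$, with the other components zero, and translate by a suitable multiple of $G$.

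(iii) *The input $e_j-\beta^Ge_{j+G}$ has a response $\zeta$ supported in $(j,j+L]$.* Once both pulses have left the forecast window, their geometric tails cancel.

Suppose $\nu$ is an obstruction. Let $\psi\perp\nu$ be an input with $\varphi=0$. For every pattern we have $\sum_{\zeta_j>0}\nu_j\psi_j=0$, since otherwise adding a large multiple of $\pm\psi$ to $u$ would separate $\nu$.

By (i), some solution has pairwise distinct values $\zeta_j$. Shifting its level gives, for each $j$, two patterns whose positive sets differ only at $j$. Thus $\nu_j\psi_j=0$ for every $j$.

Suppose the support of $\nu$ contained slots $j,k$ at distance greater than $L$. Some nontrivial combination of $\psi^j$ and $\psi^k$ is orthogonal to $\nu$, and it is nonzero at $j$ or at $k$. This is impossible. So the support lies in an arc of length $2L$. Its first and last points $j_1,j_2$ are distinct, because $\nu\perp\mathbf 1$.

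By (i), choose a pattern that decreases along this arc and is positive there only at $j_1$. Add a multiple of $\psi^{j_1}$ to make $\Sigma_+>0$. Then add a multiple of the solution in (iii) at $j_2$. For large $p$, this changes neither $\Sigma_+$ nor $\zeta$ on the support, and it gives $\Sigma_-$ any desired value. After removing zeros we have separated $\nu$, a contradiction.

**Case 2: $G=1$ and $\beta=1$.** Put $s_j=\sum_{0\le i<j}v_i$. Then $s_j=0$ for $j\le0$ and $s_j=1$ for $j\ge l$. By Lemma 4.1, $\max_js_j>1$. Let $J\subset[1,l-1]$ be the set of maximizers.

For large $p$, let $\tilde s$ be the periodic extension of $s_j-j/p$ from $-p/2<j\le p/2$. The input $e_k-\mathbf 1/p$ has response $\tilde s_{\cdot-k}$, up to an arbitrary additive constant. We have $\|\tilde s\|\le\Lambda+1$.

Suppose $\nu$ is an obstruction, normalized so that its minimum is $\nu_{k_0}=-1$. Let $\nu_j,\nu_k<0$. If $j$ and $k$ were at cyclic distance at least $l$, the input $e_k-e_j$ would give $\zeta_j-\zeta_k=1$. At a level with $\zeta_j>0>\zeta_k$, it would separate $\nu$. Hence $\nu$ has at most $2l$ negative entries, and
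$$\sum_j(\nu_j)_+\le2l. \tag{6}$$

No nonzero integer translate of $J$ is contained in $J$. So $r\mapsto\sum_{j\in J}s_{r+j}$ has its unique maximum at $0$, and this maximum exceeds $|J|$. The function $r\mapsto\sum_{j\in J}\tilde s_{r+j}$ differs from it by $O(l^2/p)$ for $|r|\le l$, and is at most $|J|$ elsewhere on the cycle. For large $p$, it too has its unique maximum at $0$, with a margin independent of $p$.

Take any $k$ with $\nu_k>0$. Let $u$ be the vector
$$\sum_{j\in J}e_{k-j}+\varepsilon e_{k_0}+\frac{3l}pe_k$$
minus its mean. For a small $\varepsilon>0$ independent of $p$, and all large $p$, we have $u_k>0$, and the response has its unique maximum at $k$. Choose the level so that $\zeta$ is positive only at $k$.

Then $\Sigma_+>0$. Since $\nu$ is an obstruction, $\Sigma_-\ge0$. Consequently,
$$0<\langle\nu,u\rangle\le\sum_{j\in J}\nu_{k-j}-\varepsilon+\frac{6l^2}p .$$
For large $p$, some $j\in J$ therefore has $\nu_{k-j}\ge\varepsilon/(2l)$. Repeating the argument from $k-j$ produces $\lfloor p/l\rfloor$ distinct entries of at least this size. This contradicts (6) for large $p$.

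**Case 3: $G=1$ and $\beta<1$.** Put $y=\alpha\zeta$. Then $y=h*u$, where
$$h(x)=\sum_{j\ge1}h_jx^j=\frac{\alpha x\,v(x)}{1-\beta x},\qquad v(x)=\sum_iv_ix^i .$$
We have $\sum_jh_j=1$ and $|h_j|=O(\rho^j)$ for some $\rho<1$. Set $h_j=0$ for $j\le0$, and let $h^p$ be the $p$-periodization of $h$.

Suppose every period $p$ has an obstruction $\nu^p$. Rotate and scale it so that $|\nu_0^p|=\|\nu^p\|=1$, and index it by $(-p/2,p/2]$.

*Step 1: the obstructions have a limit.* Choose $L$ with $\sum_{j>L}|h_j|\le1/8$. Choose $L'>2L$ so that, for large $p$, we have $|h_0^p|,|h_k^p|\le1/(16L)$ whenever $L'\le|k|\le p/2$.

For such a $k$ with $\delta=|\nu_k^p|>0$, put $\varepsilon=\delta/(4L)$ and
$$u=\frac\delta{\nu_0^p}e_0-\frac\delta{\nu_k^p}e_k+\varepsilon\big(\mathbf 1_{[-L,0)}-\mathbf 1_{[k-L,k)}\big).$$
The last term contributes at least $3\varepsilon/4$ to $y_0$ and at most $-3\varepsilon/4$ to $y_k$. Hence
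$$y_0\ge\varepsilon/2-|h_{-k}^p|,\qquad y_k\le-\varepsilon/2+|h_0^p| .$$
If $y_0>0>y_k$, then $\Sigma_+\ge\delta/2$ and $\Sigma_-\le-\delta/2$, whatever the other signs are. This is impossible for an obstruction, so
$$|\nu_k^p|\le8L\big(|h_{-k}^p|+|h_0^p|\big)\le8L|h_{-k}|+O(\rho^{p/2}).$$

Extended by zero, a subsequence of the $\nu^p$ therefore converges in $\ell^1(\mathbb Z)$. The limit $\nu$ is nonzero, sums to zero, and vanishes for $k\ge L'$. Translate it so that its last nonzero entry is at $0$. It also has a nonzero entry at a negative index.

*Step 2: the limit satisfies a one-sided inequality.* Let $u$ be bounded, with $y=h*u$ nonzero on $(-\infty,0]$ and $y_0<0$. We claim that
$$\sum_{k<0:\ y_k>0}\nu_ku_k\le0. \tag{7}$$
If not, change $u_0$ to make $\Sigma_-<0$. This does not affect $y$ on $(-\infty,0]$. Repeat the restriction of $u$ to $(-p/2,p/2]$ periodically, and remove zeros of its response by a shift that tends to zero. By $\ell^1$ convergence, this pattern separates the translated $\nu^p$ for large $p$ in the subsequence, a contradiction.

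*Step 3: the inequality is impossible.* Let
$$f(x)=\frac{1-\beta x}{\alpha v(x)}=\sum_{i\ge0}f_ix^i .$$
By Lemma 4.1, $f_0>0$. The input $u_k=f_{k+1-j}$, truncated to $k<0$, produces $y=e_j$ on $(-\infty,0]$. Constant inputs produce constant outputs.

For a finite set $U$ of negative integers, put $\sigma=2\cdot\mathbf 1_U-\mathbf 1$. For $j\le0$, apply (7) with $y=\sigma_je_j+\varepsilon\sigma$ and let $\varepsilon\downarrow0$. This gives
$$\sigma_j\sum_{k\in U}\nu_kf_{k+1-j}\le0. \tag{8}$$

Taking $U=\{k\}$ shows that $\nu_kf_i\ge0$ for all $k<0$ and $i\ne1$. So $\nu_k\ge0$ for $k<0$, and $f_i\ge0$ for $i\ge2$. In particular, the nonzero series $Y(x)=\sum_{i\ge0}\nu_{-1-i}x^i$ has nonnegative coefficients.

Taking $j=-r$ and $U=[-r-1,-1]$ in (8) shows that the coefficient of $x^r$ in $Yf$ is nonpositive for every $r\ge1$. The first nonzero coefficient of $Yf$ is positive. Thus $Yf=c_0-E$, where $c_0>0$, $E(0)=0$, and $E$ has nonnegative coefficients. It follows that $1/f=Y/(c_0-E)$ has nonnegative coefficients.

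By Lemma 4.1, $v$ is nonconstant. If $f$ were a polynomial, then $v(1)=1$ would force $v=(1-\beta x)/\alpha$. This means $K\ge l/2$ and $\alpha=\alpha^\dagger\in\mathcal E$, which is excluded. So the rational function $f$ has a finite radius of convergence $x_0$.

Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. Applied to $\sum_{i\ge2}f_ix^i$, it shows that $x_0$ is a pole of $f$ and that $f(x)\to+\infty$ as $x\uparrow x_0$.

The function $f$ has at most one zero, which is simple, and $f(0)>0$. Hence $f>0$ on $[0,x_0)$, and $1/f$ has no pole on $[0,x_0]$. By Pringsheim's theorem again, the series of $1/f$ converges at $x_0$, where its value is $0$. This is impossible for a series with nonnegative coefficients and a positive constant term. ∎
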